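\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}

\newcommand{\VV}{\mathcal{V}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Hol}{\operatorname{Hol}}
\newcommand{\rk}{\operatorname{rk}}

\title{\LARGE\bf Identifying the secret weights of a continuous-time
average consensus network from one obfuscated run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether secret edge weights add privacy to the
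continuous-time average consensus algorithm with admissible additive
obfuscation signals. The weights are constant, the signals are fixed
before the run, and the eavesdropper records transmissions exactly and
for all time. Any record can be explained by any weights, which
suggests that secrecy helps. We show the following. (a) On an
undirected graph, let an agent have an atomless reference value, and
let this value and its signals be independent of those of the other
agents. Then any change in its weights makes the law of the record of
this agent and its neighbors singular with respect to the original
law, whatever the distributions of the signals. An eavesdropper with a
countable list of candidate graphs and signal laws therefore recovers
the agent's weights and reference value almost surely. (b) On strongly
connected weight-balanced digraphs where every agent is of this kind
and is heard, two Laplacians $L,L'$ can be confused if and only if
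$(s+L')(s+L)^{-1}$ is triangular up to relabeling. (c) An internal
eavesdropper from which the network is controllable needs no list and
no statistical assumption, because it can use its own admissible
signal as a probe. Results (a) and (b) rest on a one-sample theorem of
Darmois--Skitovich type for random holomorphic functions.
\end{abstract}

\section{Introduction}
Agents that compute an average over a network often do not want to
disclose the numbers being averaged. A common remedy is to perturb the
transmitted messages in a way that leaves the limit unchanged.
Rezazadeh and Kia~\cite{RK} study this remedy in continuous time. Each
agent adds one obfuscation signal to its dynamics and another to its
output, and can choose both locally, subject to two integral
conditions. They prove that, when the constants in these conditions
are public, an eavesdropper can identify an agent's reference value
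exactly when it hears that agent and all of its out-neighbors.

Their eavesdropper knows the weighted graph, and their observers use
the weights of the targeted agent. Yet the weights are never
transmitted. It is therefore natural to ask: \emph{can the agents
protect their values by keeping the weights secret, and letting the
obfuscation signals hide the weights as well?} There is reason to hope
so. The admissible signals of~\cite{RK} can be rough, nonstationary,
vanishing or nonvanishing, and the eavesdropper sees only one run. In
fact, by the indistinguishability criterion of~\cite{RK} the answer is
yes (Lemma~\ref{lem:any}). We show that this answer is misleading. The
alternative explanations of a record require the agents' signals to be
coordinated, and agents that randomize independently cannot produce
that coordination, apart from an exceptional family of digraphs.

\emph{Literature review}: Perturbations that preserve the exact
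average were developed in discrete time in~\cite{MH,MM}. Secret weights
are used for privacy in~\cite{RGW,Wang}, but there they vary in time
and are combined with encryption or hidden substates. On the inference
side, networks driven by independent \emph{stationary} noises can be
reconstructed from their spectra under suitable
conditions~\cite{MS,HYG}. The closest work known to us is that of Li,
Wang, He, Chen and Guan~\cite{LWHCG}. In discrete time, they show that
their topology estimator is consistent when the noise is independent
over time and of nonincreasing variance. They then design temporally
dependent noise that preserves exact consensus and leaves this
estimator with a nonzero error. This does not settle whether some
temporal dependence defeats \emph{every} test. Other defenses add
noise only to reported outputs~\cite{KCG} or modify the
feedback~\cite{LHHD}; these lie outside our model.

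The principle that independence identifies a linear mixing is the
Darmois--Skitovich theorem~\cite{KLR}, which underlies independent
component analysis~\cite{Comon}. It concludes that two laws
\emph{differ}. To tell them apart from one run without ergodicity, one
needs them to be \emph{mutually singular}.

\emph{Statement of contributions:} We prove a singularity theorem for
arbitrary laws of random holomorphic functions
(Theorem~\ref{thm:rigid}). It assumes no stationarity, Gaussianity,
moment bound or persistent excitation. On undirected graphs it shows
that the transmissions which expose an independently randomizing agent
in~\cite{RK} also expose its weights (Theorem~\ref{thm:undirected}).
On fully observed digraphs it gives a necessary and sufficient
condition for two networks to be confusable
(Theorem~\ref{thm:digraph}). These tests are passive, but they use the
laws of the signals and come with no rate. For an internal
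eavesdropper we also give an explicit estimator that works against all
locally chosen admissible signals, for almost all weights
(Theorem~\ref{thm:probe}). All of these results use the exact record on
$[0,\infty)$.

\section{Preliminaries}
We write $\Id$ for the identity, $s+L$ for $s\Id+L$, $\ev_k$ for the
$k$th unit vector and $\one$ for the vector of ones. For index sets
$I,J$, the corresponding subvector and submatrix are $z_I$ and
$M_{IJ}$. The essentially bounded signals on $[0,\infty)$ form
$\mathcal{L}^\infty$, and
$\hat y(s)=\int_0^\infty\ee^{-st}y(t)\dd t$. Signals carry the Borel
structure of $L^1_{\rm loc}$. For a connected open set
$\Omega\subset\CC$, $\Hol(\Omega)$ is the Polish space of holomorphic
functions on $\Omega$.

A random element is \emph{atomless} if it takes each particular value
with probability zero. Two laws are \emph{mutually singular} if some
event has probability one under the first and zero under the second.
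They are \emph{equivalent} if they have the same null sets. We use the
Cameron--Martin theorem~\cite{Bog} in the following form. If $W$ is a
Brownian motion with a standard normal initial value, and $h$ is
locally absolutely continuous with $\dot h\in L^2[0,\infty)$, then $W$
and $W+h$ have equivalent laws.

\emph{Graph theory}: Our conventions are those of~\cite{RK}. A digraph
$\GG$ has node set $\VV=\{1,\dots,N\}$ and weights $A=[a_{ij}]$, where
$a_{ii}=0$ and $a_{ij}>0$ means that $i$ receives from its
\emph{out-neighbor} $j$. We set $d^i=\sum_ja_{ij}$,
$D=\operatorname{diag}(d^i)$ and $L=D-A$. All graphs are strongly
connected and weight-balanced, so $L\one=0$, $\one^\top L=0$, and
$\ee^{-Lt}\to\one\one^\top/N$ exponentially. A graph is
\emph{undirected} if $A=A^\top$. By Gershgorin's theorem, all principal
submatrices of $s+L$ are invertible for $\operatorname{Re}s>0$. The
balanced weights on a given edge set form an open cone in a linear
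space, and ``almost all weights'' refers to Lebesgue measure on that
space.

\section{Problem formulation}
Agent $i$ has a reference value $r^i$ and obfuscation signals
$f^i,g^i\in\mathcal{L}^\infty$. It transmits $y^i$, where
\begin{equation}\label{eq:alg}
\begin{aligned}
\dot x^i&=-\sum\nolimits_ja_{ij}(x^i-y^j)+f^i,\qquad x^i(0)=r^i,\\
y^i&=x^i+g^i.
\end{aligned}
\end{equation}
The signals are \emph{locally chosen admissible} if, for constants
$\alpha$ and $\beta^i$ with $\sum_i\beta^i=0$, every agent satisfies
\begin{equation}\label{eq:adm}
\int_0^t(f^i+d^ig^i)\dd\tau\to\beta^i,\quad
\int_0^t\ee^{-(t-\tau)}g^i(\tau)\dd\tau\to\alpha
\end{equation}
as $t\to\infty$. Then every $x^i$ converges to
$\bar r=\frac1N\sum_jr^j$ \cite[Theorem~3.2]{RK}. We take $\alpha$ and
the $\beta^i$ to be nonrandom and public. Agents that do not coordinate
use $\alpha=\beta^i=0$.

An eavesdropper hears a set $\OO\subseteq\VV$, and its \emph{record} is
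$y_\OO$ on $[0,\infty)$. For an internal eavesdropper, $\OO$ consists
of itself and its out-neighbors. Agent $i$ is \emph{covered} if $\OO$
contains $i$ and all its out-neighbors. The covered agents are the ones
exposed when the weights are known \cite[Theorem~4.1]{RK}.

\begin{lem}[Signature of an agent]\label{lem:sig}
For $\operatorname{Re}s>0$, define the \emph{signature} of agent $i$ by
\[
\sigma^i(s)=r^i+\hat f^i(s)+(s+d^i)\hat g^i(s).
\]
Then $(s+L)\hat y=\sigma$. If~\eqref{eq:adm} holds, then
\begin{equation}\label{eq:value}
r^i=\lim_{s\downarrow0}\sigma^i(s)-\beta^i-\alpha.
\end{equation}
\end{lem}
\begin{IEEEproof}
Algorithm~\eqref{eq:alg} can be written as
\begin{equation}\label{eq:compact}
\dot x=-Lx+f+Ag=-Ly+f+Dg.
\end{equation}
Its solutions grow at most linearly. Taking Laplace transforms and
using $x=y-g$ gives the first claim. The final value theorem, applied
to the two integrals in~\eqref{eq:adm}, gives
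$\hat f^i+d^i\hat g^i\to\beta^i$ and $s\hat g^i/(s+1)\to\alpha$.
\end{IEEEproof}

Thus an eavesdropper that covers $i$ lacks only row $i$ of $L$. The
next lemma shows that no record rules out any candidate for this row.

\begin{lem}[Every graph explains every record]\label{lem:any}
Consider a run on $\GG$ that satisfies~\eqref{eq:adm}, and let $\GG'$
be any graph on $\VV$. Then the improper integral
$q=\int_0^\infty(L'-L)y\,\dd t$ exists, and some run on $\GG'$ with
reference values $r+q$ satisfies~\eqref{eq:adm} with the same constants
and has the same $y$.
\end{lem}
\begin{IEEEproof}
By~\eqref{eq:compact}, $\int_0^\infty Ly\,\dd t=r+\beta-\bar r\one$.
Since $\ker L\subseteq\ker(L'-L)$, the integral $q$ also exists. Put
$x'=x+q\ee^{-t}$ and $g'=g-q\ee^{-t}$, and define $f'$ by
\[
f'+D'g'=f+Dg+(L'-L)y-q\ee^{-t}.
\]
These signals are bounded, $x'+g'=y$, and both \eqref{eq:adm}
and~\eqref{eq:compact} hold on $\GG'$.
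\end{IEEEproof}

The choice $L'=\kappa L$ gives $q=(\kappa-1)(r+\beta-\bar r\one)$. So
for an external eavesdropper that hears everything but does not know
the weights, every agent with $r^i+\beta^i\ne\bar r$ has arbitrarily
distant alternative values. This is the privacy criterion of
\cite[Definition~2]{RK}. However, $f'^i$ depends on the signals of
other agents. To account for the fact that signals are chosen locally,
we describe how they are drawn.

\begin{defn}[Model]
A \emph{model} is a graph together with a joint law for the triples
$(r^i,f^i,g^i)\in\real\times\mathcal{L}^\infty\times\mathcal{L}^\infty$,
$i\in\VV$. The law may be tailored to the graph. The model is
\emph{admissible} if~\eqref{eq:adm} holds almost surely. Agent $i$ is
\emph{autonomous} if its triple is independent of the collection of all
other triples. It is \emph{diffuse} if $\sigma^i$ is atomless.
\end{defn}

By~\eqref{eq:value}, an agent of an admissible model is diffuse
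whenever $r^i$ is atomless, however its signals are chosen. An agent
with a fixed reference value is diffuse if, for example, its signature
is Gaussian and not deterministic.

We want to determine (a) whether an autonomous covered agent can hide
its weights, (b) which pairs of digraphs can be confused, and (c) what
an internal eavesdropper can do when it knows neither the graph nor the
law of the signals.

\section{Privacy preservation evaluation}
Each candidate Laplacian turns the record into a vector of signatures,
and two candidates are related by a matrix that depends on $s$. Our
main tool says that such a matrix can rarely preserve independence,
even on an event of small probability. Its proof is in the appendix.

\begin{thm}[One-sample rigidity of independence]\label{thm:rigid}
Let $\Omega\subset\CC$ be open and connected, let
$M:\Omega\to\CC^{n\times n}$ be holomorphic and everywhere invertible,
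and let $I,J\subset\{1,\dots,n\}$. Let $\PP$ and $\PP'$ be two laws for
$z\in\Hol(\Omega)^n$ such that
\begin{itemize}
\item[(a)] under $\PP$, the components $z_i$, $i\in I$, and the block
$z_{I^c}$ are mutually independent, and each $z_i$, $i\in I$, is
atomless;
\item[(b)] under $\PP'$, $(Mz)_J$ and $(Mz)_{J^c}$ are independent.
\end{itemize}
If the determinant of
\begin{equation}\label{eq:R}
R(s)=\big(M(s)^{-1}\big)_{IJ}\,M(s)_{JI}
\end{equation}
is not constant, then $\PP$ and $\PP'$ are mutually singular.
\end{thm}

For singletons $I$ and $J$, $R$ is an entry of Bristol's relative gain
array~\cite{Bristol}. Dependence on $s$ is essential, since a constant
invertible matrix maps a nondegenerate Gaussian law on $\real^n$ to an
equivalent law.

\subsection{Passive eavesdroppers on undirected graphs}
The next result concerns a single agent. The other agents may
coordinate their signals in any way, and the unheard parts of the two
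networks may even have different sizes.

\begin{thm}[A covered agent reveals its weights]\label{thm:undirected}
Consider two models on undirected graphs $\GG,\GG'$ whose node sets
contain $\OO$. Let agent $i$ be covered and autonomous in both, and
diffuse in the first. If $a_{ik}\ne a'_{ik}$ for some $k\in\OO$, then
the two laws of $y_\OO$ are mutually singular.
\end{thm}
\begin{IEEEproof}
Let $\UU=\VV\setminus\OO$. On $\Omega=\{\operatorname{Re}s>0\}$ the
Schur complement
\[
\Gamma(s)=s+L_{\OO\OO}-L_{\OO\UU}(s+L_{\UU\UU})^{-1}L_{\UU\OO}
\]
is invertible. Define $\Gamma'$ from $\GG'$ in the same way. Put
$z=\Gamma\hat y_\OO$ and $M=\Gamma'\Gamma^{-1}$, and let $\PP,\PP'$ be
the laws of $z$ in the two models. In the first model,
Lemma~\ref{lem:sig} gives
\[
z=\sigma_\OO-L_{\OO\UU}(s+L_{\UU\UU})^{-1}\sigma_\UU.
\]
Row $i$ of $L_{\OO\UU}$ vanishes because $i$ is covered. Hence
$z_i=\sigma^i$, while the other components of $z$ depend only on the
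other signatures. The same holds for $Mz=\Gamma'\hat y_\OO$ in the
second model. So conditions (a) and (b) of Theorem~\ref{thm:rigid} hold
with $I=J=\{i\}$.

Let $\Delta=L'_{\OO\OO}-L_{\OO\OO}$. As $s\to\infty$ we have
$M^{\pm1}=\Id\pm\Delta/s+O(s^{-2})$. Since $(M^{-1}M)_{ii}=1$,
\begin{align*}
R(s)&=1-\sum\nolimits_{k\ne i}(M^{-1})_{ik}M_{ki}\\
&=1+s^{-2}\sum\nolimits_{k\ne i}\Delta_{ik}\Delta_{ki}+O(s^{-3}).
\end{align*}
By symmetry, the last sum is $\sum_k(a'_{ik}-a_{ik})^2>0$. Thus $R$ is
not constant, and Theorem~\ref{thm:rigid} applies.
\end{IEEEproof}

In particular, under these hypotheses the record is not
$(\epsilon,\delta)$-differentially private with respect to the weights
of $i$ for any finite $\epsilon$ and any $\delta<1$, however close the
two sets of weights are.

\begin{cor}[Recovery of the reference value]\label{cor:recover}
Consider a countable list of admissible models on undirected graphs. In
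each of them, let agent $i$ be covered and autonomous, with atomless
$r^i$. Then one Borel function of $y_\OO$ equals
$((a_{ik})_{k\in\OO},r^i)$ almost surely in every model of the list.
\end{cor}
\begin{IEEEproof}
For models $m,m'$ in which the weights of $i$ differ,
Theorem~\ref{thm:undirected} gives an event $B_{mm'}$ that is almost
sure in $m$ and null in $m'$. The event
$B_m=\bigcap_{m'}(B_{mm'}\setminus B_{m'm})$ is almost sure in $m$, and
$B_m\cap B_{m'}=\emptyset$ whenever the weights of $i$ differ. This
determines the weights, hence $\sigma^i=((s+L)\hat y)_i$, and hence
$r^i$ by~\eqref{eq:value}.
\end{IEEEproof}

For example, the list may contain all rational weights on a known edge
set, each with the signal law that a public protocol prescribes for it.

\begin{rem}[Role of the hypotheses]{\rm
Lemma~\ref{lem:any}, applied to deterministic models, shows that
diffuseness cannot be dropped from Theorem~\ref{thm:undirected}. Nor
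can autonomy. A trusted authority could assign
$g^k=\ee^{-\gamma t}W^k$ and $f=-Ag$, with independent Brownian motions
$W^k$ as in Section~II. Then $y=\ee^{-Lt}r+g$. For a fixed $r$, two
given graphs on $\VV$ and small $\gamma>0$, the two laws of $y$ are
equivalent by the Cameron--Martin theorem.}
\end{rem}

\begin{rem}[Discrete time]{\rm
Let $y(k+1)=Ty(k)+\theta(k+1)$ with $y(0)=\theta(0)$, where $T$ is
symmetric and stochastic. Suppose that the agents' sequences $\theta^i$
are mutually independent, atomless and of subexponential growth. On the
unit disc,
$(\Id-\zeta T)\sum_ky(k)\zeta^k=\sum_k\theta(k)\zeta^k$. For two such
systems, take $M=(\Id-\zeta T')(\Id-\zeta T)^{-1}$ and $I=J=\{i\}$.
Then
\[
R=1+\zeta^2\sum\nolimits_{k\ne i}(T'_{ik}-T_{ik})^2+O(\zeta^3).
\]
So the laws of $y$ are mutually singular whenever $T\ne T'$. In this
setting, temporal dependence can defeat a particular estimator, as
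in~\cite{LWHCG}, but it cannot defeat all tests.}
\end{rem}

\subsection{Passive eavesdroppers on digraphs}
On a digraph, an agent with slowly decaying noise can sometimes absorb
a change in how it uses quieter neighbors. For a fully heard network,
this is the only way to confuse two graphs.

\begin{defn}[Triangular pair]
Two digraphs on $\VV$ form a \emph{triangular pair} if, after a
relabeling of the agents, the rational matrix
\begin{equation}\label{eq:M}
M(s)=(s+L')(s+L)^{-1}
\end{equation}
is lower triangular.
\end{defn}

\begin{thm}[Necessary and sufficient condition for confusing two
digraphs]\label{thm:digraph}
Let $\GG,\GG'$ be digraphs on $\VV$, and let $\OO=\VV$.
\begin{itemize}
\item[(a)] If they do not form a triangular pair, then any two models
on them in which all agents are autonomous and diffuse give mutually
singular laws of $y$.
\item[(b)] If they form a triangular pair, then there are admissible
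models on them, with autonomous agents, standard normal reference
values and $\alpha=\beta^i=0$, that give equivalent laws of $y$.
\end{itemize}
\end{thm}

The proof is in the appendix. Weight balance makes case (b)
exceptional.

\begin{cor}[Almost all digraphs are identified]\label{cor:generic}
If $(L,\ev_k)$ is controllable for every $k\in\VV$, then $\GG$ forms a
triangular pair with no other digraph. This holds for almost all
weights on any strongly connected edge set.
\end{cor}
\begin{IEEEproof}
If $M$ is lower triangular, then $M\ev_N=M_{NN}\ev_N$. Weight balance
gives $\one^\top M=\one^\top$, so $M_{NN}=1$. Therefore
$(L'-L)(s+L)^{-1}\ev_N\equiv0$, and controllability gives $L'=L$. The
last statement is Lemma~\ref{lem:ctrb}.
\end{IEEEproof}

\subsection{Internal eavesdroppers that probe}
An internal eavesdropper, say agent $1$, is entitled to obfuscation
signals of its own. Let $\phi$ equal $1$ on $[0,\frac12)$, $-1$ on
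$[\frac12,1)$ and $0$ elsewhere. Agent $1$ picks any $\epsilon>0$,
draws independent fair signs $\xi_k$, and adds
\begin{equation}\label{eq:probe}
p(t)=\epsilon\sum\nolimits_{k\ge1}k^{-1/2}\xi_k\,\phi(t-k)
\end{equation}
to $f^1$. Since $\int_0^tp\to0$, conditions~\eqref{eq:adm} still hold,
and the network still converges to the exact average, though possibly
more slowly. Correlating with a private random input is a known way to
remove arbitrary bounded disturbances~\cite{Gran}, and is also the idea
of dynamic watermarking~\cite{SK}. Here we use the fact that a probe
can be admissible and still have infinite energy.

\begin{thm}[An internal eavesdropper need not know the graph]
\label{thm:probe}
There is an estimator that uses only $y_\OO$, the probe, $\alpha$ and
$(\beta^i)_{i\in\OO}$, and has the following property. Fix any digraph
with $(L,\ev_1)$ controllable, any reference values and any locally
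chosen admissible signals, and let agent $1$ add~\eqref{eq:probe} to
$f^1$. With probability one over the signs, the estimator returns the
set of covered agents $i\ne1$, their weights and their reference
values.
\end{thm}
\begin{IEEEproof}
Let $h(t)=\int_0^t\ee^{-L(t-\tau)}\ev_1\phi(\tau)\dd\tau$ for $t\ge0$,
and $h(t)=0$ for $t<0$. It decays exponentially because
$\one^\top h(1)=0$. By linearity, $y$ is the sum of a bounded signal
that does not depend on the signs and
$\epsilon\sum_ll^{-1/2}\xi_lh(\cdot-l)$. For fixed $s>0$,
\[
Y_k:=\int_0^\infty\!\ee^{-st}y(k+t)\dd t
=b_k+\epsilon\sum\nolimits_ll^{-1/2}\xi_lc_{k-l}.
\]
Here $(b_k)$ is bounded and nonrandom, and
$c_m=\int_0^\infty\ee^{-st}h(m+t)\dd t$ decays exponentially as
$|m|\to\infty$. With $S_n=\sum_{k\le n}1/k$, orthogonality of the
products of signs gives
\begin{multline*}
\mathbb{E}\Big\|\frac1{\epsilon S_n}
\sum_{k\le n}\frac{\xi_kY_k}{\sqrt k}-c_0\Big\|^2\\
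\le\frac1{S_n}\Big(\epsilon^{-2}\sup_k\|b_k\|^2
+2\sum_m\|c_m\|^2\Big).
\end{multline*}
The convergence is therefore almost sure along a fixed sequence $n_j$
with $S_{n_j}\ge j^2$. Now $c_0=\hat\phi(s)G(s)$, where
$\hat\phi(s)>0$ and $G(s)=(s+L)^{-1}\ev_1$. Using all rational $s>0$,
agent $1$ obtains the rational functions $G_j$, $j\in\OO$.

For $i\ne1$ we have $sG_i=-\sum_jL_{ij}G_j$, and controllability means
that $G_1,\dots,G_N$ are linearly independent. Hence an agent
$i\in\OO\setminus\{1\}$ is covered if and only if $sG_i$ lies in the
span of $\{G_j\}_{j\in\OO}$. In that case the coefficients give row $i$
of $L$, and Lemma~\ref{lem:sig} gives $r^i$.
\end{IEEEproof}

By Lemma~\ref{lem:ctrb}, for almost all weights this eavesdropper thus
identifies the same agents as the fully informed internal eavesdropper
of~\cite{RK}. It does not even need to know $N$.

\section{Performance demonstration}
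\subsection{A triangle with one secret weight}
Take the undirected triangle with $a_{12}=1$, $a_{13}=2$ and
$a_{23}=w$. Agent $1$ eavesdrops and does not know $w$. Let $w=1$,
$r=(0,1,-1)^\top$ and $\alpha=\beta^i=0$. Solving
$\int_0^\infty Ly\,\dd t=r$ gives
$\int_0^\infty(y^2-y^3)\dd t=\frac35$. By Lemma~\ref{lem:any}, each
$w'>0$ explains the same record, with
\[
r'^2=-r'^3=1+\tfrac35(w'-1).
\]
So agents $2$ and $3$ have arbitrarily distant alternative values in
every run, including the runs in which agent $1$ probes.

However, the controllable subspace of $(L,\ev_1)$ contains the
independent vectors $\ev_1$, $\one$ and $L\ev_1=(3,-1,-2)^\top$. By
Theorem~\ref{thm:probe}, agent $1$ almost surely finds
\[
w=\frac{(s+1)G_2-G_1}{G_3-G_2},
\]
and then both reference values. The existence of alternative
explanations therefore does not prevent exact recovery.

\subsection{A pair of digraphs that can be confused}
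Let $\GG$ be the undirected four-cycle with unit weights between
$\{1,2\}$ and $\{3,4\}$. For $0<\epsilon<1$, obtain $\GG'$ by setting
$a'_{31}=a'_{42}=1-\epsilon$ and $a'_{32}=a'_{41}=1+\epsilon$. This
digraph is weight-balanced. Since $\ev_1-\ev_2$ is a left eigenvector
of $L$ with eigenvalue $2$,
\[
M(s)=\Id+\frac{\epsilon}{s+2}(\ev_3-\ev_4)(\ev_1-\ev_2)^\top.
\]
This matrix is lower triangular, so autonomous agents can make the two
networks give equivalent laws. If the same change is made in both
directions of each edge, Theorem~\ref{thm:undirected} shows that
autonomous diffuse agents always give mutually singular laws.

\section{Conclusions}
On an undirected graph with constant weights, the transmissions that
expose an autonomous diffuse agent's value also expose its weights, in
the sense that different weights give mutually singular records. On
fully heard digraphs with such agents, the exceptions are exactly the
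triangular pairs. For almost all weights, an internal eavesdropper can
replace all knowledge of the network by an admissible probe. Our
passive recovery result uses a countable list of models. Passive
estimation over a continuum of weights, and quantitative bounds for
finite or noisy records, remain open.

\section{Appendix}
We begin with three auxiliary results. The first extracts a
well-behaved part from the overlap of two laws. Its extremal choice of
a set is in the spirit of Petridis' argument for sumsets~\cite{Pet}.
Its purpose is to remove common variables in the sense of G\'acs and
K\"orner~\cite{GK}.

\begin{lem}[Auxiliary result 1]\label{lem:box}
Let $Z_1,\dots,Z_4$ be Borel maps from one standard Borel space to
standard Borel spaces. Let $Z_1,Z_2$ be independent under $\PP$, and
let $Z_3,Z_4$ be independent under $\PP'$. Let $\nu_0$ be a nonzero
measure with $\nu_0\le\PP$ and $\nu_0\le\PP'$. Then there is a
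probability measure $\nu\ll\nu_0$ under which the following hold.
\begin{itemize}
\item[(a)] The laws of $(Z_1,Z_2)$ and of $(Z_3,Z_4)$ have bounded
densities with respect to the products of their own marginals.
\item[(b)] If $h_1,\dots,h_4$ are complex Borel functions and
\begin{equation}\label{eq:common}
h:=h_1(Z_1)=h_2(Z_2)=h_3(Z_3)+h_4(Z_4)
\end{equation}
almost surely, then $h$ is almost surely constant. The same holds with
the two pairs exchanged.
\end{itemize}
\end{lem}
\begin{IEEEproof}
Let $m_0$ be the total mass of $\nu_0$. Put $K=m_0^{-3}$ and
$C=9K^{3/2}$. Fix $\delta\in(0,1]$ so small that $\eta=3K\delta\log C$
satisfies
\begin{equation}\label{eq:delta}
4\sqrt{2\eta}<1/(9K^2).
\end{equation}

\emph{Step 1: an extremal box.} Let $\mu_1,\mu_2$ be the laws of
$Z_1,Z_2$ under $\PP$, and let $\mu_3,\mu_4$ be the laws of $Z_3,Z_4$
under $\PP'$. A \emph{box} is a quadruple $B=(B_1,\dots,B_4)$ of Borel
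sets. Write $[B]=\bigcap_k\{Z_k\in B_k\}$ and $m(B)=\nu_0([B])$, and
define
\[
F(B)=\frac{m(B)^{2+\delta}}{\prod_{k=1}^4\mu_k(B_k)},
\]
with $F(B)=0$ if $m(B)=0$. By independence, $m(B)$ is at most
$\mu_1(B_1)\mu_2(B_2)$ and at most $\mu_3(B_3)\mu_4(B_4)$. Hence
$F(B)\le m(B)^\delta\le1$.

The full box $B^0$ has $F(B^0)\ge1/K$. Choose nested boxes
$B^{n+1}\subseteq B^n$ such that $F(B^{n+1})\ge F(B^n)$ and
$F(B^{n+1})\ge\sup_{B\subseteq B^n}F(B)-2^{-n}$. Since
$m(B^n)\ge K^{-1/\delta}$, their intersection $B^*$ satisfies
$F(B^*)=\lim F(B^n)\ge1/K$. It follows that $B^*$ maximizes $F$ among
its own sub-boxes.

Let $\nu$ be the normalized restriction of $\nu_0$ to $[B^*]$, and let
$\bar\mu_k=\mu_k(\cdot\mid B^*_k)$. Denote by $\nu_k$ and $\nu_{kl}$
the laws of $Z_k$ and $(Z_k,Z_l)$ under $\nu$. For every box $B$, the
inequality $F(B\cap B^*)\le F(B^*)$ gives
\begin{equation}\label{eq:crit}
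\nu([B])^{2+\delta}\le\prod\nolimits_{k=1}^4\bar\mu_k(B_k).
\end{equation}
The ratios $\mu_1(B_1^*)\mu_2(B_2^*)/m(B^*)$ and
$\mu_3(B_3^*)\mu_4(B_4^*)/m(B^*)$ are at least one, and their product
is $m(B^*)^\delta/F(B^*)\le K$. Therefore
\begin{equation}\label{eq:dom}
\nu_{12}\le K\bar\mu_1\otimes\bar\mu_2,\qquad
\nu_{34}\le K\bar\mu_3\otimes\bar\mu_4.
\end{equation}

\emph{Step 2: proof of (a).} Apply~\eqref{eq:crit} with $B_k=S^c$ and
the other three sets full. This gives
\[
1-\bar\mu_k(S)\ge(1-\nu_k(S))^3\ge1-3\nu_k(S).
\]
So $\bar\mu_k\le3\nu_k$, and by~\eqref{eq:dom} both densities in (a)
are at most $9K$.

\emph{Step 3: proof of (b).} Assume~\eqref{eq:common}. By Step~2,
$\nu(h\in S)\le9K\nu(h\in S)^2$ for all Borel $S\subset\CC$. Thus $h$
takes finitely many values $v_1,\dots,v_q$, each with probability at
least $1/(9K)$, and $q\le9K$. Put
\[
\theta_l=\sqrt{\bar\mu_1(h_1=v_l)\,\bar\mu_2(h_2=v_l)}.
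\]
Then $\sum_l\theta_l\le1$ by the Cauchy--Schwarz inequality, and
$\theta_l\ge1/(3K)$ by~\eqref{eq:dom}.

For $x\in\CC$ and $k=3,4$, let $w_k(x)=\bar\mu_k(h_k=x)$, and let
$p_{l,x}=\nu(h=v_l,\,h_3=x)$. By Fubini's theorem, the event
$\{h_3+h_4=v_l,\ w_3(h_3)=0\}$ is null for
$\bar\mu_3\otimes\bar\mu_4$. Hence~\eqref{eq:dom} gives
\[
\sum\nolimits_{l,x}p_{l,x}=1,\qquad
p_{l,x}\le Kw_3(x)w_4(v_l-x).
\]
Consequently
\begin{equation}\label{eq:heavy}
\max_xw_3(x)\ge\frac1{9K^2},\qquad\sum_{l,x}\sqrt{p_{l,x}}\le C.
\end{equation}
H\"older's inequality gives
$1\le(\sum p_{l,x}^{1+\delta/2})(\sum\sqrt{p_{l,x}})^{\delta}$, so
$\sum p_{l,x}^{1+\delta/2}\ge C^{-\delta}$.

Now apply~\eqref{eq:crit} to the box defined by $h_1=v_l$, $h_2=v_l$,
$h_3=x$ and $h_4=v_l-x$. We obtain
\[
p_{l,x}^{1+\delta/2}\le\theta_l\sqrt{w_3(x)w_4(v_l-x)}.
\]
With $\rho_l=\sum_x\sqrt{w_3(x)w_4(v_l-x)}\le1$, summation yields
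$\sum_l\theta_l\rho_l\ge C^{-\delta}$. Thus
$\theta_l(1-\rho_l)\le1-C^{-\delta}\le\delta\log C$, and so
$1-\rho_l\le\eta$ for every $l$. By the Cauchy--Schwarz inequality,
\[
\sum\nolimits_x|w_3(x)-w_4(v_l-x)|\le2\sqrt{2\eta}.
\]
Suppose that $q\ge2$, and put $\tau=v_2-v_1\ne0$. The cases $l=1,2$
together give
\[
\sum\nolimits_x|w_3(x)-w_3(x+\tau)|\le4\sqrt{2\eta}.
\]
The points $x+n\tau$, $n\ge0$, are distinct, so $w_3(x+n\tau)\to0$. By
telescoping, the left side is at least $\max w_3$. This contradicts
\eqref{eq:delta} and~\eqref{eq:heavy}. Hence $q=1$. The construction of
$\nu$ is symmetric in the two pairs, which gives the last assertion.
\end{IEEEproof}

\begin{lem}[Auxiliary result 2]\label{lem:minor}
Let $B$ be an invertible $n\times n$ matrix over a field, with $n\ge2$
and nonzero diagonal entries. Suppose that the digraph of its nonzero
entries is strongly connected. Then there are sets $I\ne J$ of equal
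size with $\det B_{JI}\,\det(B^{-1})_{IJ}\ne0$.
\end{lem}
\begin{IEEEproof}
Let $E$ be the family of $2n$ vectors formed by the unit vectors
$\ev_k$ and the rows $b_k$ of $B$. A subfamily
$S=\{\ev_k\}_{k\in I}\cup\{b_k\}_{k\in J}$ has rank at least
$\max(|I|,|J|)\ge|S|/2$. If its rank is $|S|/2$, then $|I|=|J|$ and
$B_{JI^c}=0$. The nonzero diagonal then forces $I=J$, and strong
connectivity forces $S=\emptyset$ or $S=E$. Hence
\begin{equation}\label{eq:rank}
\rk S\ge(|S|+1)/2\qquad\text{for }\emptyset\ne S\subsetneq E.
\end{equation}
In particular, $\ev_1$ and $b_1$ are independent.

We use the matroid partition theorem~\cite{EF}. Given two matroids on
$E_0$ with rank functions $\rk_1$ and $\rk_2$, the set $E_0$ splits
into an independent set of the first and an independent set of the
second if $\rk_1S+\rk_2S\ge|S|$ for all $S\subseteq E_0$. Take
$E_0=E\setminus\{\ev_1,b_1\}$, $\rk_1S=\rk(S\cup\{\ev_1,b_1\})-2$ and
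$\rk_2=\rk$. For $\emptyset\ne S\subsetneq E_0$, the condition follows
by applying~\eqref{eq:rank} twice. For $S=E_0$, the two ranks are $n-2$
and $n$.

So $E$ splits into two bases, the first containing $\ev_1$ and $b_1$.
Write them as $\{b_k\}_{k\in J}\cup\{\ev_k\}_{k\notin I}$ and
$\{b_k\}_{k\notin J}\cup\{\ev_k\}_{k\in I}$. Then $|I|=|J|$,
$1\in J\setminus I$, and both $B_{JI}$ and $B_{J^cI^c}$ are invertible.
Jacobi's identity $\det(B^{-1})_{IJ}=\pm\det B_{J^cI^c}/\det B$
completes the proof.
\end{IEEEproof}

For undirected graphs, the next fact is known~\cite{GR}. We include a
proof that respects weight balance.

\begin{lem}[Auxiliary result 3]\label{lem:ctrb}
On any strongly connected edge set, $(L,\ev_k)$ is controllable for
every $k$ and almost all balanced weights.
\end{lem}
\begin{IEEEproof}
Fix $k$. The controllability determinant is a polynomial in the
weights, so one example suffices, and zero weights are allowed in it.
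Starting from $S=\{k\}$, we enlarge a set $S$ that carries a strongly
connected, balanced and controllable weighting.

If $S\ne\VV$, choose a directed path that leaves $S$ at $v_0$, visits
distinct new nodes $v_1,\dots,v_m$ with $m\ge1$, and returns to $S$.
Close it to a cycle inside $S$, and add weight $\epsilon$ along this
cycle. Suppose that the result is uncontrollable along a sequence
$\epsilon\to0$. By the Hautus test, there are unit left eigenvectors
$w_\epsilon$, with eigenvalues $\lambda_\epsilon$, such that
$w_\epsilon(k)=0$. Pass to a limit $(w,\lambda)$. The restriction of
$w$ to $S$ satisfies the old eigenvector equation and vanishes at $k$,
so it is zero.

At the new nodes,
$(1-\lambda_\epsilon/\epsilon)w_\epsilon(v_l)=w_\epsilon(v_{l-1})$.
Taking the first $l$ with $w(v_l)\ne0$ shows that
$\lambda_\epsilon/\epsilon\to1$. The same equations then show that $w$
is supported on $v_m$. But $\lambda_\epsilon\ne0$ implies
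$w_\epsilon^\top\one=0$, a contradiction.
\end{IEEEproof}

\medskip
We can now prove the remaining results. The passage from a bounded
density to a compact operator in the next proof goes back to
R\'enyi~\cite{Renyi}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rigid}]
Suppose that $\PP$ and $\PP'$ are not mutually singular. Then their
minimum $\PP\wedge\PP'$ is nonzero. By tightness, it has a nonzero
restriction $\nu_0$ to a compact subset of $\Hol(\Omega)^n$. Put
$z'=Mz$, and apply Lemma~\ref{lem:box} to
\[
(Z_1,Z_2,Z_3,Z_4)=(z_I,\,z_{I^c},\,z'_J,\,z'_{J^c}).
\]
Under the resulting law $\nu$, each $z(s)$ is bounded. We write
$\tilde z(s)=z(s)-\mathbb{E}_\nu z(s)$ and $\tilde z'=M\tilde z$.

\emph{Step 1: two decompositions of one Hilbert space.} Let $H$ be the
closed span, in complex $L^2(\nu)$, of all components of $\tilde z(s)$,
$s\in\Omega$. Define $H_1,\dots,H_4$ in the same way from
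$\tilde z_I$, $\tilde z_{I^c}$, $\tilde z'_J$ and $\tilde z'_{J^c}$.
Every element of $H_k$ is a function of $Z_k$ with mean zero. Since
$M(s)$ is invertible, both $H_1+H_2$ and $H_3+H_4$ are dense subspaces
of $H$. Let $\Pi_k$ be the orthogonal projection of $H$ onto $H_k$.

By Lemma~\ref{lem:box}(a), the inner product between functions of $Z_1$
and functions of $Z_2$ is given by a bounded kernel on a product of
probability spaces. So $\Pi_1\Pi_2$ is Hilbert--Schmidt. The addition
map $T:H_1\oplus H_2\to H$ therefore has $T^*T-\Id$ compact, and hence
has closed range. Thus $H_1+H_2=H$, and likewise $H_3+H_4=H$.

An element of $H_1\cap H_2$ now has the form~\eqref{eq:common}. By
Lemma~\ref{lem:box}(b) it is constant, and so it is zero. Similarly
$H_3\cap H_4=\{0\}$. Hence the projection $P$ onto $H_1$ along $H_2$
and the projection $Q$ onto $H_3$ along $H_4$ are well defined and
bounded.

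\emph{Step 2: few nonreal eigenvalues.} The operator
$P-\Pi_1=-\Pi_1\Pi_2(\Id-P)$ is compact, and so is $Q-\Pi_3$. Therefore
$PQP=S+K$, where $S=\Pi_1\Pi_3\Pi_1$ is self-adjoint and $K$ is
compact. For nonreal $\lambda$,
\[
PQP-\lambda=(S-\lambda)\big(\Id+(S-\lambda)^{-1}K\big).
\]
The last factor is the identity plus a holomorphic family of compact
operators, and it is invertible for large $|\operatorname{Im}\lambda|$.
By the analytic Fredholm theorem \cite[Theorem~VI.14]{RS}, it is
invertible outside a discrete subset of each open half-plane. So $PQP$
has at most countably many nonreal eigenvalues.

\emph{Step 3: an eigenvalue equation at every frequency.} Applying the
projections componentwise to $\tilde z=M^{-1}\tilde z'$ and
$\tilde z'=M\tilde z$ gives
\[
Q\tilde z_I(s)=(M^{-1})_{IJ}\,\tilde z'_J(s),\qquad
P\tilde z'_J(s)=M_{JI}\,\tilde z_I(s).
\]
Hence $PQP\,\tilde z_I(s)=R(s)\tilde z_I(s)$.

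Choose a disc $\Omega_0\subset\Omega$ on which the eigenvalues of $R$
are holomorphic functions. Since $\det R$ is not constant, one of them,
$\lambda(s)$, is not constant. After shrinking the disc, we may assume
that $\lambda$ takes no real values. The matrix $R-\lambda$ is singular
over the field of fractions of $\Hol(\Omega_0)$. So there is a
holomorphic vector $c\not\equiv0$ with $c^\top R=\lambda c^\top$, and
\[
PQP\big(c(s)^\top\tilde z_I(s)\big)
=\lambda(s)\,c(s)^\top\tilde z_I(s).
\]
The level sets of $\lambda$ are countable. By Step~2,
$c(s)^\top\tilde z_I(s)=0$ in $H$ for all but countably many
$s\in\Omega_0$. Using a countable dense set of such $s$, we conclude
that $c^\top z_I$ is $\nu$-almost surely equal to one fixed function on
$\Omega_0$.

Since $\nu\ll\PP$, this event has positive probability under $\PP$.
Choose $i\in I$ with $c_i\not\equiv0$. Given the other components of
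$z$, at most one $z_i\in\Hol(\Omega)$ realizes the event, by the
identity theorem. Under $\PP$, $z_i$ is atomless and independent of
those components. So the event has probability zero, a contradiction.
\end{IEEEproof}

\smallskip
\begin{IEEEproof}[Proof of Theorem~\ref{thm:digraph}]
(a) Put $z=(s+L)\hat y$, and let $M$ be given by~\eqref{eq:M}. By
Lemma~\ref{lem:sig}, conditions (a) and (b) of Theorem~\ref{thm:rigid}
hold for all $I$ and $J$. Since the pair is not triangular, the digraph
of the nonzero entries of $M$ has a strongly connected component $C$
with $|C|\ge2$. The matrix $M$ is block triangular with respect to its
strongly connected components, so $(M^{-1})_{CC}=(M_{CC})^{-1}$. Its
diagonal entries are nonzero because $M(\infty)=\Id$.

Lemma~\ref{lem:minor}, applied to $M_{CC}$ over $\CC(s)$, gives sets
$I\ne J$ of equal size with $\det R\not\equiv0$. On the other hand,
$I\ne J$ and $M(\infty)=\Id$ imply $\det R(\infty)=0$. So $\det R$ is
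not constant, and Theorem~\ref{thm:rigid} applies.

(b) Let $\mathcal{S}$ consist of the functions $c+\hat n$, where
$c\in\real$ and $n$ is a real, continuous, exponentially decaying
signal. Each of them is the signature of a triple that
satisfies~\eqref{eq:adm} with $\alpha=\beta^i=0$. Indeed, an agent of
degree $d$ can take
\[
r=c+\int_0^\infty\! n\,\dd t,\quad g=(c-r)\ee^{-t},\quad f=n+(1-d)g.
\]
The class $\mathcal{S}$ is closed under multiplication by real, proper,
stable rational functions.

Let $M$ be lower triangular. We have $M=\Id+(L'-L)(s+L)^{-1}$, and
$(L'-L)\ee^{-Lt}$ decays exponentially. So $M$ is stable, and by
symmetry so is $M^{-1}$. Choose $\gamma_1>\dots>\gamma_N>0$ such that
all their poles lie in $\operatorname{Re}s<-\gamma_1$. On $\GG$, use the
signatures
\[
\sigma^k=c^k+\hat n^k,\qquad n^k(t)=\ee^{-\gamma_kt}W^k(t).
\]
Here the $c^k$ are standard normal, the $W^k$ are Brownian motions with
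standard normal initial values, and all are independent. On $\GG'$, use
independent signatures $\sigma'^k$ distributed as $M_{kk}\sigma^k$.

Write $(M\sigma)^k=M_{kk}(\sigma^k+\hat h^k)$, where
\[
\hat h^k=\sum\nolimits_{l<k}(M^{-1})_{kk}M_{kl}\,\sigma^l.
\]
The coefficients are strictly proper, with poles in
$\operatorname{Re}s<-\gamma_1$. So for $k\ge2$, almost surely, both
$h^k$ and $\dot h^k$ are $O(\ee^{-\gamma t})$ for every
$\gamma<\gamma_{k-1}$, while $h^1=0$. Hence the derivative of
$\ee^{\gamma_kt}h^k$ is in $L^2$.

The first $k-1$ components of $M\sigma$ determine, and are determined
by, $\sigma^1,\dots,\sigma^{k-1}$. Given these, the Cameron--Martin
theorem shows that the law of $(M\sigma)^k$ is equivalent to that of
$\sigma'^k$. By induction on $k$, $M\sigma$ and $\sigma'$ have
equivalent laws. The two records have transforms $(s+L')^{-1}M\sigma$
and $(s+L')^{-1}\sigma'$, so their laws are equivalent too.

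Finally, all reference values are nondegenerate Gaussian variables,
since $M_{kk}(0)\ne0$. Reweighting the law of each triple by a positive
function of its reference value makes that value standard normal. This
preserves independence, admissibility and equivalence.
\end{IEEEproof}

\end{document}
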